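\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SMS}{\textsc{Simple Motivating Subgraph}}
\newcommand{\PD}{\textsc{Prescribed Distances}}
\newcommand{\defproblem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}#1\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}}\par\medskip}

\title{Time-inconsistent Planning:\\ The Exact Approximation Threshold of Simple Motivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

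\begin{document}
\maketitle

\begin{abstract}
A present-biased agent overrates the cost of his next step by a factor $b>1$, and may therefore abandon a task that he meant to finish. In the planning model of Kleinberg and Oren, a designer can prevent this by offering a reward and deleting edges from the task graph. Fomin and Str{\o}mme asked for motivating subgraphs with at most $k$ branching vertices. They proved that the problem is polynomial for $k=0$ and NP-complete for every $k\ge1$.

We strengthen this dichotomy by determining how well the least reward can be approximated. For every fixed $k\ge 1$ and rational $b>1$, with weights written in binary, it is NP-hard to achieve the ratio
\[
\rho(k,b)=1+\frac{(k-1)(b-1)^2}{b^2+(k-1)(b-1)}.
\]
On the other hand, the ratio $(1+\eps)\rho(k,b)$ can be achieved in time polynomial in the input size and $1/\eps$, even if $k$ and $b$ are part of the input. Thus one branching vertex admits a fully polynomial approximation scheme, while two admit no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

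When branching is unrestricted and $b$ is part of the input, we show that on $n$-vertex graphs the ratio $(\sqrt n+1)/2$ is achievable and $(\sqrt n-1)/2$ is NP-hard. The previous bounds, due to Albers and Kraft, were $\sqrt n+1$ and $\sqrt n/3$. Finally, for fixed $b$, every constant ratio below $b$ is W[1]-hard parameterized by $k$, even if each weight is an integer bounded by a constant depending on $b$ and the ratio.
\end{abstract}

\section{Introduction}

A plan that looks reasonable today may be dropped tomorrow, although nothing has changed except that its next step has come due. Akerlof~\cite{akerlof} explained such behavior by a \emph{salience factor} which inflates immediate costs. Kleinberg and Oren~\cite{ko} turned this explanation into a model where an agent walks through an acyclic graph of tasks and makes a new plan at every vertex.

A designer who wants the agent to finish may remove some of his options. It is not always best to leave a single path, because an option that the agent never uses can still make the future look cheap. This paper determines how much of that benefit an efficient designer can secure. We begin with an example of the main obstacle.

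\subsection{Example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,thick,v/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[v] (s) at (0,0) {$s$};
\node[v] (u1) at (2,0) {$u_1$};
\node[v] (u2) at (4,0) {$u_2$};
\node[v] (a) at (6,0) {};
\node[v] (c) at (8,0) {};
\node[v] (t) at (10,0) {$t$};
\node[v] (z) at (5.5,-1.7) {$z$};
\path (s) edge node[above]{4} (u1)
(u1) edge node[above]{4} (u2)
(u2) edge node[above]{5} (a)
(a) edge node[above]{10} (c)
(c) edge node[above]{20} (t)
(u1) edge node[below]{9} (z)
(u2) edge node[right]{9} (z)
(z) edge node[below]{23} (t);
\end{tikzpicture}
\caption{Coursework (the upper path) and two chances to switch to an exam (through $z$).}
\label{fig:example}
\end{figure}

Carl has salience factor $2$ and takes the course in Figure~\ref{fig:example}. At each step of the upper path he perceives the remaining cost to be $40$. For instance, at $s$ he computes $2\cdot4+9+23$. At $u_1$ and at $u_2$, switching to the exam appears to cost $2\cdot 9+23=41$, so he never switches, and a reward of $40$ suffices. At $z$ he would have needed $46$.

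Now raise the weight of $u_2z$ from $9$ to $10$. Both options at $u_1$ appear to cost $41$, and Carl may walk to $z$. A teacher who offers less than $46$ has to close the route $u_1zt$. But then Carl perceives a cost of at least $2\cdot4+4+10+23=45$ at $s$. A small change in the second shortcut has made the first one unusable.

\subsection{Formal model}

We use the model of~\cite{ko} in the notation of Fomin and Str{\o}mme~\cite{fs}. An instance $(G,w,s,t,r,b)$ consists of:
\begin{itemize}
\item a directed acyclic graph $G$ on $n$ vertices, with weights $w:E(G)\to\mathbb Q_{\ge0}$;
\item a start vertex $s$ and a target vertex $t\neq s$;
\item a reward $r\in\mathbb Q_{\ge0}$ and a salience factor $b\in\mathbb Q_{>1}$.
\end{itemize}
Numbers are written in binary. We assume that $G$ has an $s$-$t$ path and that no edge leaves $t$, and we fix a topological order $\prec$ in which $t$ is last. Throughout the paper,
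\[
\beta=1/b\qquad\text{and}\qquad\theta=1-\beta .
\]

For a subgraph $H$, let $d_H(v)$ be the distance from $v$ to $t$ in $H$. The \emph{perceived cost} of an edge $uv$ of $H$ is
\[
\zeta_H(uv)=b\cdot w(uv)+d_H(v).
\]
For $u\ne t$, let $\zeta_H(u)$ be the least perceived cost of an edge leaving $u$. An empty minimum is $\infty$. Note that $d_H(u)\le\zeta_H(u)\le b\cdot d_H(u)$.

The agent starts at $s$. At a vertex $u\ne t$ he abandons the task if $\zeta_H(u)>r$. Otherwise he traverses an arbitrary edge of least perceived cost. The subgraph $H$ is \emph{motivating} for the reward $r$ if he reaches $t$ however he breaks ties. A \emph{branching vertex} is a vertex of out-degree at least two.

\defproblem{\SMS}{An instance $(G,w,s,t,r,b)$ and an integer $k\ge0$.}{Is some subgraph with at most $k$ branching vertices motivating for $r$?}

\begin{definition}[Least reward]
We write $\opt_k$ for the least $r$ for which the answer is yes, and $\opt_\infty$ for the least such $r$ when branching is unrestricted. An \emph{$\alpha$-approximation} of $\opt_k$ is a subgraph with at most $k$ branching vertices that is motivating for $\alpha\cdot\opt_k$.
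\end{definition}

The edges that the agent prefers do not depend on $r$. Hence the least reward for a given subgraph can be computed in polynomial time: it is the largest $\zeta_H(u)$ over the vertices $u\ne t$ reachable from $s$ along preferred edges. In particular, an $\alpha$-approximation algorithm distinguishes $\opt_k\le r$ from $\opt_\infty>\alpha r$.

\subsection{Previous work}

Kleinberg and Oren~\cite{ko} introduced motivating subgraphs. Tang et al.~\cite{tang} and Albers and Kraft~\cite{ak} proved that deciding their existence is NP-complete. Albers and Kraft also studied the approximation of $\opt_\infty$. They showed that a shortest path is a $b$-approximation, gave a $(\sqrt n+1)$-approximation, and proved that the ratio $\sqrt n/3$ is NP-hard when $b$ is part of the input.

The bound on branching was introduced by Fomin and Str{\o}mme. Their dichotomy is the first part of the following statement.

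\begin{proposition}[\cite{fs}]\label{prop:fs}
\SMS{} is solvable in linear time for $k=0$ and is NP-complete for every $k\ge1$. If the weights are integers with sum $W$, it is solvable in time $(nW)^{\mathcal O(k)}$.
\end{proposition}

They also ruled out the running time $f(k)(nW)^{\mathcal O(1)}$ unless $\mathrm{FPT}=\mathrm{W[1]}$, and asked whether this persists for constant $W$. They pointed out that rounding the weights can change the agent's decisions. To our knowledge, neither an approximation scheme nor a constant hardness gap was known for any fixed $k\ge1$.

Related work lets the designer raise costs~\cite{akpen}, prescribe the agent's path~\cite{os}, or prescribe some of its edges~\cite{bel24}. Belova et al.~\cite{bel26} study exact algorithms for the last problem under structural parameters such as treewidth.

\subsection{Our contribution}

For $k\ge1$, the ratio in the abstract can be written as
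\[
\rho(k,b)=\frac{1+(k-1)\theta}{1+(k-1)\beta\theta}.
\]
It increases with $k$, satisfies $1\le\rho(k,b)<b$, and is the solution of
\begin{equation}\label{eq:rho}
\rho=1+(k-1)\,\theta\,(1-\beta\rho).
\end{equation}
Our main result is that this ratio is the approximation threshold.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Given an instance, an integer $k\ge1$ and a rational $\eps>0$, a $(1+\eps)\rho(k,b)$-approximation of $\opt_k$ can be found in time polynomial in the input size and $1/\eps$.
\item[(ii)] For every fixed $k\ge1$ and rational $b>1$, it is NP-hard to distinguish $\opt_k\le1$ from $\opt_\infty>\rho(k,b)$.
\end{enumerate}
\end{theorem}

So if $\mathrm P\ne\mathrm{NP}$, then for fixed $k\geq1$ and $b$, a constant ratio $\alpha$ is achievable in polynomial time if and only if $\alpha>\rho(k,b)$. Part (ii) contains the hardness in Proposition~\ref{prop:fs}, and it applies even to algorithms whose output may branch without limit. Since $\rho(1,b)=1$, part (i) gives a fully polynomial approximation scheme for $k=1$. In contrast, $\rho(2,2)=6/5$. The threshold tends to $k$ as $b\to\infty$, and to $b$ as $k\to\infty$.

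For unrestricted branching we improve both $\sqrt n$ bounds of Albers and Kraft, leaving an additive gap of one. We also show that their ratio $b$ is optimal for every $b$.

\begin{theorem}\label{thm:free}
\leavevmode
\begin{enumerate}
\item[(i)] A path that is a $(\sqrt n+1)/2$-approximation of $\opt_\infty$ can be found in polynomial time.
\item[(ii)] If $b$ is part of the input, it is NP-hard to approximate $\opt_\infty$ within $(\sqrt n-1)/2$.
\item[(iii)] For every fixed rational $b>1$ and every constant $1\le\alpha<b$, it is NP-hard to approximate $\opt_\infty$ within $\alpha$.
\end{enumerate}
\end{theorem}

The reduction behind Theorem~\ref{thm:main}(ii) uses numbers with many bits, as Proposition~\ref{prop:fs} leads one to expect. When $k$ is a parameter, small numbers suffice.

\begin{theorem}\label{thm:small}
Fix a rational $b>1$ and a constant $1\le\alpha<b$. Consider instances with integer weights, and let $W$ be the sum of the weights.
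\begin{enumerate}
\item[(i)] There is a constant $C=C(b,\alpha)$ such that distinguishing $\opt_k\le r$ from $\opt_\infty>\alpha r$ is NP-hard (with $k$ in the input) and W[1]-hard parameterized by $k$, even if every weight is at most $C$.
\item[(ii)] Under the Exponential Time Hypothesis (ETH), no algorithm finds an $\alpha$-approximation of $\opt_k$ in time $f(k)(nW)^{o(k)}$ for a computable function $f$.
\item[(iii)] If $W$ is bounded by a constant, then \SMS{} is solvable in polynomial time, even with $k$ in the input.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) answer the question of Fomin and Str{\o}mme. Hardness survives a constant bound on each weight, but not a constant bound on their sum.

\section{A threshold (proof of Theorem~\ref{thm:main})}

The first subsection treats one branching vertex (Lemma~\ref{lem:one}). The second gives the algorithm for general $k$, and the third proves the matching hardness (Lemma~\ref{lem:gap}). For the algorithms it is enough to handle a guessed reward.

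\begin{observation}\label{obs:search}
Suppose that a procedure, given $r>0$, either fails or returns a subgraph with at most $k$ branching vertices that is motivating for $\alpha r$. Suppose also that it does not fail when $r\ge\opt_k$. Then polynomially many calls yield an $\alpha$-approximation of $\opt_k$.
\end{observation}
\begin{proof}
If there is an $s$-$t$ path of weight zero, return it. Otherwise $0<\opt_k\le b\sum_e w(e)$. Let $N$ be a common denominator of all the numbers $w(e)$ and $b\,w(e)$. Then $\opt_k$ is a multiple of $1/N$. Run a binary search over these multiples, keeping a lower end that is less than $\opt_k$ and an upper end at which the procedure has succeeded. When the ends differ by $1/N$, the upper end is at most $\opt_k$.
\end{proof}

By scaling the weights, we may take the guessed reward to be $1$.

\subsection{One branching vertex}

We may round the weights when we compare a cost with the reward, but not when we predict a choice of the agent. With one branching vertex there is only one choice to predict. We therefore index a table by rounded lengths, and store in it the exact margin of that choice. Two paths are explored at once, as in the algorithm of Fortune, Hopcroft and Wyllie~\cite{fhw}.

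\begin{lemma}\label{lem:one}
There is an algorithm, polynomial in the input size and $1/\eps$, that either fails or returns a subgraph with at most one branching vertex that is motivating for $1+\eps$. It does not fail if $\opt_1\le1$.
\end{lemma}
\begin{proof}
Let $\hat w(e)$ be $w(e)$ rounded down to a multiple of $\eps/n$, and let $\Lambda$ be the set of multiples of $\eps/n$ in $[0,1]$. Every path $X$ satisfies $\hat w(X)\le w(X)\le\hat w(X)+\eps$. Call a path $X$ ending in $t$ \emph{acceptable} if $b\,w(e)+\hat w(X_e)\le1$ for each of its edges $e$, where $X_e$ is the part of $X$ after $e$.

For vertices $p,q$ and $A,B\in\Lambda$, let $dp[p,q,A,B]$ be the maximum of $w(Y)-w(X)$ over all pairs $X,Y$ such that
\begin{itemize}
\item $X$ is an acceptable $p$-$t$ path with $\hat w(X)=A$,
\item $Y$ is a $q$-$t$ path with $\hat w(Y)=B$, and
\item $X\cup Y$ has no branching vertex.
\end{itemize}
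The value is $-\infty$ if there is no such pair, or if $A$ or $B$ lies outside $\Lambda$. For $p=q=t$ the only finite entry is $dp[t,t,0,0]=0$. Every other entry satisfies
\[
dp[p,q,A,B]=
\begin{cases}
\max_{e=pp'}\big(dp[p',q,A-\hat w(e),B]-w(e)\big)&\text{if }p\prec q,\\
\max_{e=qq'}\big(dp[p,q',A,B-\hat w(e)]+w(e)\big)&\text{if }q\prec p,\\
\max_{e=pp'}dp[p',p',A-\hat w(e),B-\hat w(e)]&\text{if }p=q,
\end{cases}
\]
where the first and third maxima are restricted to edges with $b\,w(e)+A-\hat w(e)\le1$. Indeed, if $p\ne q$, the earlier vertex cannot lie on the other path, so removing or adding its outgoing edge does not affect branching. If $p=q$, the two paths must coincide. The table can thus be filled in polynomial time.

Next, set $\varphi(t)=0$. For $u\ne t$, in reverse topological order, let $\varphi(u)$ be the least of the following candidates:
\begin{enumerate}
\item[(a)] $\hat w(uv)+\varphi(v)$, for each edge $uv$ with $b\,w(uv)+\varphi(v)\le1$;
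\item[(b)] $\hat w(uz)+B$, for all distinct edges $uv,uz$ and all $A,B\in\Lambda$ with
\[
b\,w(uv)+A\le1\qquad\text{and}\qquad dp[v,z,A,B]>b\,w(uv)-b\,w(uz).
\]
\end{enumerate}
The algorithm fails if $\varphi(s)=\infty$.

Suppose that $\varphi(u)$ is finite. We build a subgraph $H_u$ on vertices $\succeq u$ which has at most one branching vertex, contains a $u$-$t$ path of rounded weight $\varphi(u)$, and is motivating from $u$ for $1+\eps$. Let $H_t$ be the single vertex $t$. If $\varphi(u)$ comes from (a), add $uv$ to $H_v$. The perceived cost at $u$ is at most $b\,w(uv)+\varphi(v)+\eps\le1+\eps$. If it comes from (b), take the edges $uv,uz$ and a pair $X,Y$ attaining the table entry. The distances from $v$ and $z$ to $t$ are exactly $w(X)$ and $w(Y)$, so the agent strictly prefers $uv$. He then follows $X$, and he never perceives more than $1+\eps$. The algorithm returns $H_s$.

Conversely, let $H$ have at most one branching vertex and be motivating for $1$. We show by reverse induction that $\varphi(u)\le d_H(u)$ for each vertex $u$ that the agent may visit. This is clear for $t$. If some edge of least perceived cost at $u$ starts a shortest $u$-$t$ path, then it gives a candidate of type (a) of value at most $d_H(u)$.

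Otherwise, let $uv$ have least perceived cost and let $uz$ start a shortest path. Then $\zeta_H(uv)<\zeta_H(uz)$, and $u$ is the branching vertex. Let $X$ and $Y$ be the unique paths of $H$ from $v$ and $z$ to $t$. The agent follows $X$, so $X$ is acceptable. Moreover, $b\,w(uv)+w(X)\le1$ and $w(uz)+w(Y)=d_H(u)\le1$. Hence $A=\hat w(X)$ and $B=\hat w(Y)$ give a candidate of type (b) of value at most $d_H(u)$. It follows that $\varphi(s)$ is finite.
\end{proof}

\subsection{Any number of branching vertices}

We may assume $k\le n$, since replacing a larger $k$ by $n$ preserves $\opt_k$ and lowers the ratio. Write $\rho=\rho(k,b)$. We divide the shortcuts of a solution into two kinds. Those of the first kind can be offered without any risk that the agent takes them. Those of the second kind save so little that we can afford to lose $k-1$ of them.

\begin{definition}[Safe vertex, decoy]
A vertex $v$ is \emph{safe} if $d_G(v)\le\beta\rho$. An edge $uz$ is a \emph{decoy} if $z$ is safe and $b\,w(uz)+d_G(z)>\rho$.
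\end{definition}

For every safe vertex other than $t$, select the first edge of a shortest path to $t$ in $G$. These edges form a tree $T$ on the safe vertices, directed towards $t$. In $T$ the agent never perceives more than $\rho$. A decoy, on the other hand, has perceived cost greater than $\rho$ in every subgraph.

\begin{algo}[A path with decoys]\label{alg:decoy}
We compute values $D(u,j)$ for $0\le j\le k$ in reverse topological order. If $u$ is safe, then $D(u,j)=d_G(u)$. Otherwise, call an edge $uv$ \emph{$j$-usable} if $b\,w(uv)+D(v,j)\le\rho$, and let $D(u,j)$ be the least of the following candidates:
\begin{enumerate}
\item[(a)] $w(uv)+D(v,j)$, for each $j$-usable edge $uv$;
\item[(b)] $w(uz)+d_G(z)$, for each decoy $uz$, provided that $j\ge1$ and some edge leaving $u$ is $(j-1)$-usable.
\end{enumerate}
The algorithm succeeds if $D(s,j)$ is finite for some $j\le k$.
\end{algo}

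\begin{lemma}\label{lem:sound}
If Algorithm~\ref{alg:decoy} succeeds, we can find in polynomial time a subgraph with at most $k$ branching vertices that is motivating for $\rho$.
\end{lemma}
\begin{proof}
For each finite entry $D(u,j)$ we build a subgraph $H_{u,j}\supseteq T$ with these properties: every edge outside $T$ leaves an unsafe vertex $\succeq u$; there are at most $j$ branching vertices; the distance from $u$ to $t$ is at most $D(u,j)$; and the subgraph is motivating from $u$ for $\rho$.

If $u$ is safe, take $T$. In case (a), add $uv$ to $H_{v,j}$. In case (b), choose a $(j-1)$-usable edge $uv$, and add $uv$ and $uz$ to $H_{v,j-1}$. In both cases $u$ had no outgoing edge before, and the part reachable from $v$ is unchanged. The perceived cost of $uv$ is at most $\rho$, while that of a decoy is greater. Hence the agent moves to $v$ and goes on to $t$. The distance bound follows by induction in case (a), and from $d_T(z)=d_G(z)$ in case (b).
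\end{proof}

\begin{lemma}\label{lem:structure}
If $\opt_k\le1$, then Algorithm~\ref{alg:decoy} succeeds or $\opt_1\le\rho$.
\end{lemma}
\begin{proof}
Let $H$ have at most $k$ branching vertices and be motivating for $1$. Write $d=d_H$, and let $s=v_0,v_1,\dots,v_p=t$ be a route that the agent may take. Let $q$ be the least index with $D(v_q,0)\le d(v_q)$. Every safe vertex satisfies this inequality. Thus $q$ exists, and no $v_i$ with $i<q$ is safe.

For $i<q$, define the \emph{saving}
\[
\sigma_i=w(v_iv_{i+1})+d(v_{i+1})-d(v_i)\ge0 .
\]
If $\sigma_i>0$, then $v_i$ is a branching vertex. In this case let $v_iz_i$ be the first edge of a shortest $v_i$-$t$ path in $H$. Call the index $i$ \emph{robust} if $z_i$ is safe, and \emph{fragile} otherwise. There are at most $k$ such indices in total.

If $i$ is robust, then $v_iz_i$ is a decoy. For otherwise this edge would be $0$-usable, and $D(v_i,0)\le w(v_iz_i)+d_G(z_i)\le d(v_i)$ would contradict $i<q$.

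If $i$ is fragile, put $x=w(v_iz_i)$, $y=d(z_i)$ and $\zeta=\zeta_H(v_i)$. Then $y\ge d_G(z_i)>\beta\rho$. Also $\zeta\le1$ and $\zeta\le bx+y$, so $x\ge\beta(\zeta-y)$. Since $w(v_iv_{i+1})+d(v_{i+1})\le\zeta$, we obtain
\[
\sigma_i\le\zeta-x-y\le\theta(\zeta-y)\le\theta(1-\beta\rho).
\]
By \eqref{eq:rho}, the savings of any $k-1$ or fewer fragile indices sum to at most $\rho-1$.

\medskip\noindent\emph{Case 1: at most $k-1$ indices are fragile.}
Let $j_i$ be the number of robust indices in $\{i,\dots,q-1\}$, and let $\Sigma_i\le\rho-1$ be the total saving of the fragile indices in this set. We claim that
\[
D(v_i,j_i)\le d(v_i)+\Sigma_i\qquad(0\le i\le q).
\]
This holds for $i=q$. If it holds for $i+1$, then
\[
b\,w(v_iv_{i+1})+D(v_{i+1},j_{i+1})\le\zeta_H(v_i)+\Sigma_{i+1}\le\rho,
\]
so $v_iv_{i+1}$ is $j_{i+1}$-usable. If $i$ is robust, rule (b) gives $D(v_i,j_i)\le d(v_i)$. If not, rule (a) gives
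\[
D(v_i,j_i)\le d(v_i)+\sigma_i+\Sigma_{i+1}=d(v_i)+\Sigma_i.
\]
The claim follows, and so the algorithm succeeds.

\medskip\noindent\emph{Case 2: exactly $k$ indices are fragile.}
These indices account for all branching vertices of $H$. Let $l$ be the last of them. At each of the other $k-1$ branching vertices $v_i$, delete every outgoing edge except $v_iv_{i+1}$. The resulting graph $H'$ has one branching vertex, and the part reachable from $v_l$ is the same as in $H$. For $i\le l$, telescoping gives
\[
d_{H'}(v_i)=d(v_i)+\sigma_i+\dots+\sigma_{l-1}\le d(v_i)+\rho-1 .
\]
With reward $\rho$ the agent therefore walks from $s$ to $v_l$. From there he behaves as in $H$ and reaches $t$. Hence $\opt_1\le\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Scale the guessed reward to $1$ and run Algorithm~\ref{alg:decoy}. If it succeeds, return the subgraph from Lemma~\ref{lem:sound}. Otherwise apply Lemma~\ref{lem:one} with the weights divided by $\rho$. Any subgraph returned has at most $k$ branching vertices and is motivating for $(1+\eps)\rho$. By Lemma~\ref{lem:structure}, the procedure does not fail when $\opt_k\le1$. Observation~\ref{obs:search} completes the proof.
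\end{proof}

\subsection{Hardness at the threshold}

All our lower bounds pass through one auxiliary problem.

\defproblem{\PD}{An acyclic digraph $F$ with weights $\omega:E(F)\to\mathbb Z_{\ge0}$; a vertex $z$ with no outgoing edge; sources $s_1,\dots,s_\ell\in V(F)$, where $\ell\ge1$; and targets $\tau_1,\dots,\tau_\ell\in\mathbb Z_{\ge0}$.}{Can we delete edges so that, for every $i$, the distance from $s_i$ to $z$ is exactly $\tau_i$?}

\begin{observation}\label{obs:subset}
\PD{} is NP-hard for $\ell=1$.
\end{observation}
\begin{proof}
We reduce from \textsc{Subset Sum}~\cite{karp} with the gadget used in~\cite{fs}. Given numbers $x_1,\dots,x_N$ and a target $\tau_1$, take vertices $s_1=c_0,c_1,\dots,c_N=z$. Join $c_{j-1}$ to $c_j$ by an edge of weight $x_j$ and by a two-edge path of weight zero. The weights of the $s_1$-$z$ paths are exactly the subset sums, and we can keep any one of these paths alone.
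\end{proof}

The layout of the next construction is due to Albers and Kraft~\cite{ak}. They used a main path with geometric weights, shortcuts on which the agent would give up, and an initial part that amplifies an error made further on. We place a whole geometric path between consecutive shortcuts, and tune the weights so that the bound on savings in Lemma~\ref{lem:structure} is almost attained.

\begin{algo}[Reduction from \PD]\label{alg:red}
Let $\tau=\max_i\tau_i$. The parameters are a salience factor $b$, integers $h\ge0$ and $m\ge1$, and rationals $y,\eta,\delta$ with
\begin{equation}\label{eq:par}
0<y<1,\qquad 0<\eta<\delta\le\frac{\beta\theta(1-y)}{\tau+2}.
\end{equation}
Put $k=h+\ell$. Renumber the sources and targets with the indices $h+1,\dots,k$, and let $s_i=z$ and $\tau_i=0$ for $1\le i\le h$. Define
\[
g=\theta(1-y)-\beta\eta,\qquad y_i=y+\delta\tau_i,\qquad g_i=g-\theta\delta\tau_i,\qquad m_i=m\qquad(1\le i\le k).
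\]
By \eqref{eq:par} we have $y_i<1$ and $\beta g\ge\delta(\tau+1)$, so $0<g_i\le g<1$. Let $g_{k+1}=1$, and let $m_{k+1}$ be the least positive integer with $\theta^{m_{k+1}}\le\theta g$. The graph $G$ has three parts.
\begin{enumerate}
\item A copy of $F$ with weights $\delta\omega$, and an edge $zt$ of weight $y$.
\item A \emph{main path} on new vertices, passing through $s=u_0,u_1,\dots,u_k,u_{k+1}=t$. Its $i$th \emph{segment} runs from $u_{i-1}$ to $u_i$ and has $m_i$ edges. In order, their weights are
\[
\beta g_i\theta^{m_i-1},\ \dots,\ \beta g_i\theta,\ \beta g_i .
\]
\item For $1\le i\le k$, a \emph{side edge} $u_is_i$ of weight $\beta(1+\eta-y_i)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:red}
Algorithm~\ref{alg:red} maps a yes-instance to a graph with $\opt_k\le1$, and a no-instance to a graph with
\[
\opt_\infty\ge\min\{\,by,\ 1+\delta+h(1-\theta^m)g\,\}.
\]
\end{lemma}
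\begin{proof}
Let $H$ be any subgraph that contains the main path. We measure how far its distances are from the intended ones. For $1\le i\le k+1$, put
\[
\xi_i=d_H(u_i)-(1-g_i),
\]
so that $\xi_{k+1}=0$. For $1\le i\le k$, put $\lambda_i=d_H(s_i)-y_i$ if the side edge $u_is_i$ belongs to $H$, and $\lambda_i=\infty$ otherwise. Every finite $\lambda_i$ is an integer multiple of $\delta$, and $\lambda_i\in\{0,\infty\}$ for $i\le h$.

The last $j$ edges of segment $i$ have total weight $g_i(1-\theta^j)$. Hence the edge before them has perceived cost $g_i\theta^j+g_i(1-\theta^j)+d_H(u_i)$. Together with the choice of the side weights, this gives
\begin{equation}\label{eq:perc}
\zeta_H(e)=1+\xi_i\ \text{ for every edge $e$ of segment $i$},\qquad \zeta_H(u_is_i)=1+\eta+\lambda_i ,
\end{equation}
where an absent edge has perceived cost $\infty$.

Let $1\le i\le k$. The distance from $u_i$ to $t$ through the side edge is $\beta(1+\eta-y_i)+y_i+\lambda_i=1-g_i+\lambda_i$. Through segment $i+1$ it is $1-\theta^{m_{i+1}}g_{i+1}+\xi_{i+1}$. Therefore
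\begin{equation}\label{eq:rec}
\xi_i=\min\{\lambda_i,\ \xi_{i+1}+\sigma_i\},\qquad\text{where }\sigma_i=g_i-\theta^{m_{i+1}}g_{i+1}.
\end{equation}
Since $g_i\ge g-\delta\tau$ and $\theta^{m_{i+1}}g_{i+1}\le\theta g$, we have $\sigma_i\ge\beta g-\delta\tau\ge\delta$. For $i\le h$ we have $g_i=g$ and $i<k$, so also $\sigma_i\ge(1-\theta^m)g$.

\medskip
Suppose first that we have a yes-instance, and fix a solution. For every vertex other than $z$ that can reach $z$ in the solution, keep the first edge of one shortest path. Discard all other edges of $F$, and keep all edges outside $F$. Only $u_1,\dots,u_k$ branch, and every $\lambda_i$ is zero. By \eqref{eq:rec}, every $\xi_i$ is zero. By \eqref{eq:perc}, the agent follows the main path and perceives the cost $1$ at every step.

\medskip
Now suppose that we have a no-instance, and let $H$ be motivating for a reward $r<by$. The agent would abandon the task at $z$, and every path from $F$ to $t$ passes through $z$. So he never takes a side edge. Thus $H$ contains the main path, and he strictly prefers it at every $u_i$. By \eqref{eq:perc}, this means $\lambda_i>\xi_{i+1}-\eta$. Since $\eta<\delta$ and $\lambda_i\in\delta\mathbb Z\cup\{\infty\}$, we get from \eqref{eq:rec} that
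\[
\xi_{i+1}\ge0\ \Longrightarrow\ \lambda_i,\xi_i\ge0,
\qquad\qquad
\xi_{i+1}\ge\delta\ \Longrightarrow\ \lambda_i,\xi_i\ge\delta .
\]
By the first implication, all $\lambda_i$ and $\xi_i$ are non-negative. If $\lambda_i=0$ for all $i>h$, then the edges of $H$ in $F$ would solve the instance. Hence $\lambda_j\ge\delta$ for some $j>h$, and \eqref{eq:rec} gives $\xi_j\ge\delta$. By the second implication, $\lambda_i,\xi_i\ge\delta$ for all $i\le j$. In particular $\xi_{h+1}\ge\delta$, and $\lambda_i=\infty$ for all $i\le h$. We conclude that
\[
r\ge\zeta_H(s)=1+\xi_1=1+\xi_{h+1}+\sum_{i=1}^h\sigma_i\ge1+\delta+h(1-\theta^m)g.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gap}
Fix a rational $b>1$ and an integer $h\ge0$. One can choose $y,\eta,\delta,m$, depending only on $b,h,\tau$, so that Algorithm~\ref{alg:red} runs in polynomial time, yes-instances give $\opt_{h+\ell}\le1$, and no-instances give $\opt_\infty>\rho(h+1,b)$.
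\end{lemma}
\begin{proof}
Write $\rho=\rho(h+1,b)$, and recall that $\beta\rho<1$. Put
\[
\delta=\frac{\beta\theta(1-\beta\rho)}{2(\tau+2)},\qquad \eta=\frac{\delta}{2(h+1)},\qquad y=\beta\rho+\eta,
\]
and let $m$ be the least positive integer with $\theta^m\le\eta$. Then $1-y\ge(1-\beta\rho)/2$, so \eqref{eq:par} holds. Each segment has $\mathcal O(\log(\tau+2))$ edges, and all weights have polynomially many bits.

It remains to bound the two terms in Lemma~\ref{lem:red}. Clearly $by>\rho$. Moreover $g=\theta(1-\beta\rho)-\eta$ and $(1-\theta^m)g\ge g-\eta$. Hence, by \eqref{eq:rho},
\[
1+\delta+h(1-\theta^m)g\ \ge\ 1+h\theta(1-\beta\rho)+\delta-2h\eta\ =\ \rho+\delta-2h\eta\ >\ \rho.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main}(ii) follows from Observation~\ref{obs:subset} and Lemma~\ref{lem:gap} with $h=k-1$.

\section{Unrestricted branching (proof of Theorem~\ref{thm:free})}

The algorithm of Albers and Kraft~\cite{ak} returns either a shortest path or a path whose heaviest edge is as light as possible. We gain a factor of two by analyzing a path that starts with light edges and ends along a shortest path.

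\begin{lemma}\label{lem:path}
Every instance satisfies $\opt_0\le\frac{\sqrt n+1}{2}\cdot\opt_\infty$.
\end{lemma}
\begin{proof}
If $\opt_\infty=0$, there is an $s$-$t$ path of weight zero. Otherwise scale the weights so that $\opt_\infty=1$. Put $R=(\sqrt n+1)/2$, so that $R(R-1)=(n-1)/4$. Let $H$ be motivating for $1$, write $d=d_H$, and let $v_0,\dots,v_p$ be a route of the agent in $H$. Let $q$ be the least index with $d(v_q)\le\beta R$. Let $P$ consist of $v_0,\dots,v_q$ followed by a shortest $v_q$-$t$ path of $H$. We show that $P$ is motivating for $R$.

From $v_q$ onwards, the perceived cost in $P$ is at most $b\,d(v_q)\le R$. So assume $q\ge1$. Then $\beta R<d(s)\le1$, and the number $c=\beta(1-\beta R)$ satisfies $0<c\le1/(4R)$. Write $w_i=w(v_iv_{i+1})$. Since $H$ is motivating, $w_i\le\beta(1-d(v_{i+1}))$. It follows that
\[
w_i\le c\quad\text{for }i\le q-2,\qquad\text{and}\qquad w_{q-1}+d(v_q)\le\beta+\theta\,d(v_q)\le c+\beta R .
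\]
At $v_{q-1}$ the perceived cost in $P$ is the same as in $H$, hence at most $1$. At $v_i$ with $i\le q-2$ it is at most
\[
bc+(q-2-i)c+(c+\beta R)=1+(q-1-i)c\le1+\frac{n-1}{4R}=R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
(i) The algorithm for $k=0$ in Proposition~\ref{prop:fs} and Observation~\ref{obs:search} yield a path that is motivating for $\opt_0$. Apply Lemma~\ref{lem:path}.

(ii) Take an instance of \PD{} with $\ell=1$, and run Algorithm~\ref{alg:red} with
\[
b=|V(F)|+4,\qquad h=b^2,\qquad m=1,\qquad y=\frac12,\qquad \delta=\frac{\beta\theta}{2(\tau+2)},\qquad\eta=\frac\delta2 .
\]
Here $g=\theta/2-\beta\eta\ge3\theta/8$. Since $\theta^b\le1/\mathrm e<3/8$, we get $m_{k+1}\le b+2$. The main path has $k+m_{k+1}+1\le b^2+b+4$ vertices, so $n\le b^2+2b<(b+1)^2$. The reduction takes polynomial time.

A yes-instance gives $\opt_\infty\le1$. For a no-instance, note that
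\[
1+\delta+h(1-\theta)g=1+\delta+bg=\frac{b+1}2+\delta-\eta>\frac b2=by .
\]
Lemma~\ref{lem:red} then gives $\opt_\infty\ge b/2>(\sqrt n-1)/2$.

(iii) Choose $k$ with $\rho(k,b)\ge\alpha$ and apply Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Small weights (proof of Theorem~\ref{thm:small})}

The weights produced by Lemma~\ref{lem:gap} do not depend on the number of sources. So we need hard instances of \PD{} with bounded weights and targets. We use the two-row selection gadget of Slivkins~\cite{slivkins}. In our setting, paths with equal targets are allowed to merge. We prevent harmful merges by arranging the gadgets along a properly edge-colored bipartite graph.

\begin{lemma}\label{lem:six}
\PD{} is NP-hard, and W[1]-hard parameterized by $\ell$, even if all weights and targets are at most $6$.
\end{lemma}
\begin{proof}
We reduce from \textsc{Clique} with solution size $\kappa\ge2$, through its standard formulation as \textsc{Grid Tiling}~\cite{book}. Let $\Gamma$ be the $\kappa\times\kappa$ grid graph. Each node of $\Gamma$ must receive an ordered pair of vertices of the input graph. The two vertices must be equal for diagonal nodes and adjacent for all other nodes. Neighbors in a row must agree on the first vertex, and neighbors in a column on the second. Such an assignment exists if and only if there is a clique of size $\kappa$.

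Number the pairs $0,\dots,N-1$. Let $V_1,V_2$ be the bipartition of $\Gamma$, and write each edge as $e=ij$ with $i\in V_1$ and $j\in V_2$. Every node lies on an edge, so we can express all the requirements as constraints $(x_i,x_j)\in C_e$, where $x_i$ is the value of node $i$. Fix a proper edge coloring of $\Gamma$ with the colors $1,2,3,4$.

The graph $F$ has vertices $z,z_1,\dots,z_6$, with an edge $z_cz$ of weight $c$ for each $c$. All its other edges have weight zero. They are as follows.
\begin{itemize}
\item Each node $i$ of $\Gamma$ has a \emph{ladder}. It consists of two directed paths $p^i_0,\dots,p^i_{4N}$ and $q^i_1,\dots,q^i_{4N+1}$, the \emph{rungs} $p^i_aq^i_a$ for $1\le a\le4N$, and the \emph{jumps} $p^i_{4x}q^i_{4x+5}$ for $0\le x<N$. If $i\in V_1$, we add the edge $q^i_{4N+1}z_5$ and make $p^i_0$ a source with target $5$. If $i\in V_2$, we do the same with $z_6$ and target $6$.
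\item Each edge $e=ij$ of color $c$ has a new source $s_e$ with target $c$. For every value $x$ we add the edges $s_ep^i_{4x+c}$ and $q^j_{4x+c}z_c$. For every $(x,x')\in C_e$ we add the edge $q^i_{4x+c}p^j_{4x'+c}$.
\end{itemize}
This graph is acyclic, is built in polynomial time, and has $\ell\le3\kappa^2$ sources.

For the forward direction, take a satisfying assignment. Route each $p^i_0$ through the jump $p^i_{4x_i}q^i_{4x_i+5}$ to the end of its ladder, and on to $z$. For $e=ij$ of color $c$, use the path
\[
s_e,\ p^i_{4x_i+c},\ q^i_{4x_i+c},\ p^j_{4x_j+c},\ q^j_{4x_j+c},\ z_c,\ z .
\]
Since the coloring is proper, these paths meet only in $z,z_1,\dots,z_6$. Their union has the prescribed distances.

For the reverse direction, take a solution and a shortest path in it from each source to $z$. A path with target $c$ ends with the edge $z_cz$, and all its vertices except $z$ are at distance exactly $c$ from $z$. Hence paths with different targets meet only in $z$.

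Edges between ladders lead only from $V_1$ to $V_2$, and $z_5$ cannot be reached from a ladder of $V_2$. So the path from $p^i_0$ stays in its own ladder until $q^i_{4N+1}$. It uses exactly one rung or jump $p^i_aq^i_{a'}$, and occupies $p^i_0,\dots,p^i_a$ and $q^i_{a'},\dots,q^i_{4N+1}$. Suppose that the path from some $s_e$ enters this ladder at $p^i_\nu$ and leaves it at $q^i_{\nu'}$. Subscripts do not decrease along the edges of a ladder, so disjointness gives
\[
a<\nu\le\nu'<a' .
\]
Thus $p^i_aq^i_{a'}$ is a jump. We define $x_i$ by $a=4x_i$, and obtain $4x_i+1\le\nu\le\nu'\le4x_i+4$.

Now follow the path from $s_e$, where $e=ij$ has color $c$. It enters ladder $i$ at subscript $4x_i+c$, and leaves at $4x_i+c'$ with $c'\ge c$. It then enters ladder $j'$ at $4x_{j'}+c'$, where $ij'$ is the edge of color $c'$ at $i$ and $(x_i,x_{j'})\in C_{ij'}$. It leaves that ladder for $z_{c''}$ with $c''\ge c'$. Its target forces $c''=c$. Hence $c'=c$ and $j'=j$, so $x_i$ and $x_j$ are defined and satisfy the constraint $C_e$. This holds for every edge $e$ of $\Gamma$.
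\end{proof}

For the lower bound under ETH we use a result of Chitnis.

\begin{proposition}[{\cite[Theorem~1.1]{chitnis}}]\label{prop:chitnis}
Under ETH, there is no computable $f$ for which one can decide in time $f(\ell)\,n^{o(\ell)}$ whether $\ell$ given terminal pairs in an $n$-vertex acyclic digraph can be joined by edge-disjoint paths.
\end{proposition}

The same holds for vertex-disjoint paths with distinct terminals: attach a private pendant edge at each end of each pair, and take the line digraph.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Fix $h$ with $\rho(h+1,b)\ge\alpha$.

(i) Apply Lemma~\ref{lem:gap} to the instances of Lemma~\ref{lem:six}. We have $k=h+\ell$, and every weight belongs to a finite set of rationals that depends only on $b$ and $h$. Let $r$ be a common denominator of this set, and multiply the weights by $r$. They become integers bounded by a constant. Yes-instances give $\opt_k\le r$, and no-instances give $\opt_\infty>\alpha r$.

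(ii) We encode vertex-disjoint paths by distances, as in~\cite{ak}. Given an acyclic digraph with terminal pairs $(s_i,t_i)$, give all its edges weight zero. Add a vertex $z$ and edges $t_iz$ of weight $i$, and set $\tau_i=i$. Vertex-disjoint paths yield the prescribed distances. Conversely, in a solution, a shortest path from $s_i$ ends with $t_iz$, and all its vertices except $z$ are at distance $i$ from $z$. These paths therefore meet only in $z$.

Now apply Lemma~\ref{lem:gap} and scale the weights to integers. Both $W$ and the number of added vertices are bounded by computable functions of $\ell$, and $k=h+\ell$. An $\alpha$-approximation in time $f(k)(nW)^{o(k)}$ would contradict Proposition~\ref{prop:chitnis}.

(iii) Let $H$ be an edge-minimal solution. Suppose that two edges $uv,uv'$ of $H$ have the same weight, and $d_H(v)\le d_H(v')$. Deleting $uv'$ changes no distance to $t$ and no perceived cost of a vertex, and it creates no new route for the agent. This contradicts minimality. So every branching vertex of $H$ has an outgoing edge of positive weight, and there are at most $W$ branching vertices. We may therefore replace $k$ by $\min\{k,W\}$ and apply Proposition~\ref{prop:fs}.
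\end{proof}

\section{Conclusion and further work}

For every $k\ge1$ and rational $b>1$, the approximation threshold of the least reward is $\rho(k,b)$, and the threshold itself is NP-hard to attain (Theorem~\ref{thm:main}). Without a bound on branching, the threshold is $b$ for fixed $b$, and it lies within $1/2$ of $\sqrt n/2$ when $b$ is part of the input (Theorem~\ref{thm:free}). Ratios below $b$ remain hard with weights of constant size when $k$ is a parameter (Theorem~\ref{thm:small}).

We leave two questions. The constant $C(b,\alpha)$ in our proof grows as $\alpha$ approaches $b$. What is the best ratio for a given bound on the weights? Also, the agent in our reductions decides by small margins. How does the threshold change if the optimal subgraph must make each of his choices clear by a fixed fraction of the reward, in the spirit of the model suggested in~\cite{fs}?

\end{document}
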